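# ON THE CONTINUITY OF THE AUGMENTED PARTIAL LEGENDRE–FENCHEL TRANSFORM: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Azé and Wets characterized Mosco convergence of closed proper convex functions $F^n(x,y)$, on suitably normed reflexive spaces, by the convergence of their Lagrangians and augmented Lagrangians. This note proves their theorem from separation of convex sets, biconjugation and weak compactness alone. Two conditions of the printed statement need a boundedness clause. A counterexample shows that it cannot be omitted from either, and the other conditions are proved equivalent as printed. The characterizations by Moreau–Yosida approximates and by normalized graph convergence of subdifferentials are then deduced.

## 1. INTRODUCTION

Epi/hypo-convergence was introduced by Attouch and Wets [3] to treat limits of saddle value problems. In [2], Attouch, Azé and Wets apply it to the Lagrangian and the *augmented Lagrangians* of a convex function $F$,

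$$\overline L(x,y^*)=\inf_{y\in Y}\{F(x,y)-\langle y^*\mid y\rangle\},\tag{1.1}$$

$$L_r(x,y^*)=\inf_{y\in Y}\Big\{F(x,y)+\frac r2\|y\|^2-\langle y^*\mid y\rangle\Big\},\qquad r>0.\tag{1.2}$$

Their main result, [2, Theorem 4.2], identifies Mosco convergence of $F^n$ with Mosco epi/hypo-convergence of these saddle functions, and with Mosco convergence of all the sections $L^n_r(\cdot,y^*)$.

Their proof, the only one I know of the whole statement, imports three theorems:

- the bicontinuity of partial conjugation [4];
- the bicontinuity of conjugation (Mosco [12], see also Joly [11]);
- the description of Mosco convergence by Moreau–Yosida approximates ([1, Theorem 3.26], used in two versions; see also [5]).

Convergence results for Lagrangians of nonconvex problems in finite dimension can be found in [10].

The proof given here (Sections 2–4) imports none of these theorems. The first two are reduced to one separation of an epigraph from a cylinder. The third is not needed: the two halves of Mosco convergence are read off (1.2), one as $r\to0$ and the other as $r\to\infty$. An argument along a segment handles a single value of $r$. No infimal convolution, resolvent or subdifferential calculus is used.

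The printed statement requires a correction. Epi/hypo-convergence of the Lagrangians, or of the augmented Lagrangians for *one* $r$, does not imply Mosco convergence, even when $X=Y=\mathbf R$ (Example 4.2). One must add that $F^n$ stays bounded above along some bounded sequence. Every Mosco convergent sequence with a proper limit has this property. For the two conditions involving *every* $r$, nothing is added.

Sections 5 and 6 derive the other characterizations in [2]. They play no part in the proof of the main theorem.

## 2. CONVERGENCE OF CONJUGATES AND OF PARTIAL CONJUGATES

All spaces are real reflexive Banach spaces. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\Gamma_0(Z)$ is the set of closed proper convex functions on $Z$.

### 2.1. Duality scheme

The extended lower closure $\underline{\rm cl}\,g$ of a function $g$ is its l.s.c. regularization if that never takes the value $-\infty$, and the constant $-\infty$ otherwise. Put $\overline{\rm cl}\,g=-\underline{\rm cl}(-g)$. These operations preserve order, and fix finite continuous functions and the constants $\pm\infty$. For convex $g$, the Fenchel–Moreau theorem says that $\underline{\rm cl}\,g=g^{**}$. On functions of $(x,y^*)$, $\underline{\rm cl}$ acts in $x$ and $\overline{\rm cl}$ acts in $y^*$.

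Let $F\in\Gamma_0(X\times Y)$. The convex function $\overline L(\cdot,y^*)$ has conjugate $F^*(\cdot,y^*)$, so

$$\underline L(x,y^*):=\sup_{x^*}\{\langle x^*\mid x\rangle-F^*(x^*,y^*)\}=(\underline{\rm cl}\,\overline L)(x,y^*).\tag{2.1}$$

A *Lagrangian* of $F$ is any member $L$ of Rockafellar's class $[\underline L,\overline L]$ (see [13]). By (1.1) and (2.1), $-L$ is then a Lagrangian of $F^*$, with $y^*$ as the convex variable and $x$ as the concave one.

### 2.2. Mosco epi-convergence

For $f^n,f\in\Gamma_0(Z)$, the convergence $f^n\xrightarrow{M}f$ consists of two properties:

- **Low**$(f)$: $\liminf f^n(z_n)\ge f(z)$ whenever $z_n\rightharpoonup z$;
- **Up**$(f)$: for every $z$ there are $z_n\to z$ with $\limsup f^n(z_n)\le f(z)$.

Low$(f^*)$ and Up$(f^*)$ refer to the conjugates $f^{n*}$. Low$(f)$ passes to subsequences, since missing terms can be set equal to $z$. By a diagonal choice, Up$(f)$ is equivalent to:

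$$\begin{gathered}\text{if } f(z)<\alpha\text{ and }\varepsilon>0,\text{ then for all large }n\\ \text{there is } z_n \text{ with }\|z_n-z\|\le\varepsilon\text{ and } f^n(z_n)\le\alpha.\end{gathered}\tag{2.2}$$

The sequence $(f^n)$ is *upper modulated* if $\limsup f^n(u_n)<+\infty$ for some bounded sequence $(u_n)$. I remember this name, and the use of such a condition in this setting, from [4].

**Lemma 2.1.**

*(a) If* Up$(f)$ *holds, then $(f^n)$ is upper modulated and* Low$(f^*)$ *holds.*

*(b) If $(f^n)$ is upper modulated and* Low$(f)$ *holds, then* Up$(f^*)$ *holds.*

*Proof.* (a) For the first claim, apply Up$(f)$ at a point where $f$ is finite. For the second, let $z_n^*\rightharpoonup z^*$, fix $z$, and take $z_n\to z$ from Up$(f)$. Then

$$\liminf f^{n*}(z_n^*)\ge\liminf\{\langle z_n^*\mid z_n\rangle-f^n(z_n)\}\ge\langle z^*\mid z\rangle-f(z).$$

Take the supremum over $z$.

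(b) Let $f^*(z^*)<\alpha$ and put $g^n=f^n-z^*+\alpha$. Choose $u_n$ with $\|u_n\|\le M$ and $g^n(u_n)\le C$ for large $n$, and fix $R>M$.

For large $n$ we have $g^n\ge0$ on the ball $\{\|z\|<R\}$. Otherwise weak compactness and Low$(f)$ would give a point $z$ with $f(z)-\langle z^*\mid z\rangle+\alpha\le0$, contradicting $f^*(z^*)<\alpha$.

So a closed hyperplane separates ${\rm epi}\,g^n$ from the open cylinder $\{\|z\|<R\}\times(-\infty,0)$. It is not vertical, because the open ball contains the point $u_n$ of ${\rm dom}\,g^n$. It is therefore the graph of an affine minorant of $g^n$ that is nonnegative on the ball. If $p_n$ is its slope, then

$$g^n(z)\ge\langle p_n\mid z\rangle+R\|p_n\|\qquad\text{for all } z.$$

This gives $f^{n*}(z^*+p_n)\le\alpha$ and, at $z=u_n$, $\|p_n\|\le C/(R-M)$. Since $R$ is arbitrary, (2.2) holds for the conjugates. ∎

**Corollary 2.2.** *The following are equivalent:*

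*(a) $f^n\xrightarrow{M}f$;*

*(b) $(f^n)$ is upper modulated, and* Low$(f)$ *and* Low$(f^*)$ *hold;*

*(c) $f^{n*}\xrightarrow{M}f^*$.*

*Proof.* The lemma gives (a) ⇒ (b) ⇒ (c). Applied to the conjugates, (a) ⇒ (c) becomes (c) ⇒ (a). ∎

**Comment.** These statements are known and go back to Mosco [12]; see also [9, Theorem 5.5]. Separating an epigraph from a bounded piece of an affine graph is the idea behind Beer's slice convergence [6].

### 2.3. Extended Mosco epi/hypo-convergence

Set

$$({\rm ls}\,L^n)(x,y^*)=\sup_{y_n^*\rightharpoonup y^*}\ \inf_{x_n\to x}\ \limsup_n L^n(x_n,y_n^*),$$

$$({\rm li}\,L^n)(x,y^*)=\inf_{x_n\rightharpoonup x}\ \sup_{y_n^*\to y^*}\ \liminf_n L^n(x_n,y_n^*).$$

As in [2, Definition 2.3], $L^n\xrightarrow{M-e/h}L$ means that

$$\underline{\rm cl}({\rm ls}\,L^n)\le L\le\overline{\rm cl}({\rm li}\,L^n).\tag{2.3}$$

**Proposition 2.3.** *Let $F^n,F\in\Gamma_0(X\times Y)$, with arbitrarily chosen Lagrangians $L^n,L$. Then $F^n\xrightarrow{M}F$ if and only if $(F^n)$ is upper modulated and $L^n\xrightarrow{M-e/h}L$.*

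*Proof.* By Corollary 2.2 it suffices to show that

$${\rm Up}(F)\ \Rightarrow\ \underline{\rm cl}({\rm ls}\,L^n)\le L\ \Rightarrow\ {\rm Low}(F^*),$$

$${\rm Up}(F^*)\ \Rightarrow\ L\le\overline{\rm cl}({\rm li}\,L^n)\ \Rightarrow\ {\rm Low}(F).$$

The second line is the first one applied to $F^*$ and $-L$, so we prove the first.

Assume Up$(F)$. Given $x$, $y$ and $y_n^*\rightharpoonup y^*$, take $(x_n,y_n)\to(x,y)$ from Up$(F)$. Then

$$\limsup L^n(x_n,y_n^*)\le\limsup\{F^n(x_n,y_n)-\langle y_n^*\mid y_n\rangle\}\le F(x,y)-\langle y^*\mid y\rangle.$$

Hence ${\rm ls}\,L^n\le\overline L$, and (2.1) gives $\underline{\rm cl}({\rm ls}\,L^n)\le\underline L\le L$.

Now assume $\underline{\rm cl}({\rm ls}\,L^n)\le L$. Let $(x_n^*,y_n^*)\rightharpoonup(x^*,y^*)$ and $\liminf F^{n*}(x_n^*,y_n^*)<\alpha$. For every $x$ and every $x_n\to x$,

$$\limsup L^n(x_n,y_n^*)\ge\limsup\{\langle x_n^*\mid x_n\rangle-F^{n*}(x_n^*,y_n^*)\}\ge\langle x^*\mid x\rangle-\alpha.$$

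The affine function $x^*-\alpha$ thus lies below $({\rm ls}\,L^n)(\cdot,y^*)$, hence below its closure, hence below $\overline L(\cdot,y^*)$. This says that $F^*(x^*,y^*)\le\alpha$. ∎

## 3. TWO PROPERTIES OF THE QUADRATIC TERM

The assumption on the norm, as in [2, (4.1)], is:

$$\begin{gathered}Y\text{ and }Y^*\text{ are strictly convex, and in each of them}\\ v_n\rightharpoonup v\text{ and }\|v_n\|\to\|v\|\text{ imply }v_n\to v.\end{gathered}\tag{3.1}$$

Write $q=\frac12\|\cdot\|^2$. Let $H$ be the duality map, defined by $\|Hy\|=\|y\|$ and $\langle Hy\mid y\rangle=\|y\|^2$. The Bregman distance [7] from $y$ is

$$D_y(\eta)=q(\eta)-\langle Hy\mid\eta\rangle+q(y)\ \ge\ \tfrac12(\|\eta\|-\|y\|)^2.\tag{3.2}$$

The first property is classical.

**Lemma 3.1.** *Under (3.1), $D_y(y_n)\to0$ implies $y_n\to y$. Moreover $H$ is continuous and is the Fréchet derivative of $q$.*

*Proof.* The function $D_y$ is continuous, nonnegative and strictly convex, so $y$ is its only zero. If $D_y(y_n)\to0$, then $\|y_n\|\to\|y\|$ by (3.2), and every weak cluster point of $(y_n)$ is a zero of $D_y$. Hence $y_n\rightharpoonup y$, and $y_n\to y$ by (3.1).

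If $y_n\to y$, then $\|Hy_n\|\to\|y\|$ and $\langle Hy_n\mid y\rangle\to\|y\|^2$. The first part, applied in $Y^*$, gives $Hy_n\to Hy$. Finally,

$$0\le q(\eta)-q(y)-\langle Hy\mid\eta-y\rangle=D_y(\eta)\le D_y(\eta)+D_\eta(y)=\langle H\eta-Hy\mid\eta-y\rangle,$$

and the last term is $o(\|\eta-y\|)$. ∎

**Lemma 3.2.** *Let $f^n,f\in\Gamma_0(Z)$, and let $h:Z\to\mathbf R$ be convex and Fréchet differentiable. Then $f^n\xrightarrow{M}f$ if and only if $f^n+h\xrightarrow{M}f+h$.*

*Proof.* Since $h$ is continuous and weakly l.s.c., Up$(f)$ ⇔ Up$(f+h)$ and Low$(f)$ ⇒ Low$(f+h)$. Suppose that $f^n+h\xrightarrow{M}f+h$ but Low$(f)$ fails. Along a subsequence we then have $z_n\rightharpoonup z$ and $f^n(z_n)\le\alpha<\beta<f(z)$.

Follow a segment from a point of ${\rm epi}\,f$ to $(z,\beta)$, and let $(u,\gamma)$ be its last point in the closed set ${\rm epi}\,f$. With $v_t=u+t(z-u)$,

$$f(v_t)>(1-t)\gamma+t\beta\qquad(0<t<1).\tag{3.3}$$

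Take $u_n\to u$ with $\limsup f^n(u_n)\le\gamma$, and put $w_n=u_n+t(z_n-u_n)$. Then $w_n\rightharpoonup v_t$ and $\limsup_n\|w_n-u\|\le Ct$, with $C$ independent of $t$. Expanding $h$ at $u$ gives

$$\limsup_n h(w_n)\le h(u)+t\langle h'(u)\mid z-u\rangle+o(t)\le h(v_t)+o(t).$$

Low$(f+h)$ and the convexity of $f^n$ now yield $f(v_t)\le(1-t)\gamma+t\alpha+o(t)$. For small $t$ this contradicts (3.3). ∎

## 4. CONVERGENCE OF AUGMENTED LAGRANGIANS

By (1.2), $L_r$ is a Lagrangian of $F+rq$, where $q$ acts on $y$, and $L_r\ge\overline L$. Since $F$ is proper and has a continuous affine minorant, each $L_r(\cdot,y^*)$ is proper.

**Theorem 4.1.** *Let $X,Y$ be reflexive Banach spaces, with $Y$ satisfying (3.1). Let $F^n,F\in\Gamma_0(X\times Y)$ have Lagrangians $L^n,L$. The following are equivalent:*

*(i) $F^n\xrightarrow{M}F$;*

*(ii) $L^n\xrightarrow{M-e/h}L$, and $(F^n)$ is upper modulated;*

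*(iii) $L^n_r\xrightarrow{M-e/h}L_r$ for every $r>0$;*

*(iii′) $L^n_r\xrightarrow{M-e/h}L_r$ for some $r>0$, and $(F^n)$ is upper modulated;*

*(iv) $L^n_r(\cdot,y^*)\xrightarrow{M}L_r(\cdot,y^*)$ for every $r>0$ and $y^*\in Y^*$.*

*Proof.* **(i) ⇔ (ii)** is Proposition 2.3.

**(i) ⇔ (iii′) and (i) ⇒ (iii).** Fix any $r>0$. By Lemmas 3.1 and 3.2, (i) is equivalent to $F^n+rq\xrightarrow{M}F+rq$. Apply Proposition 2.3 to this sequence, which is upper modulated exactly when $(F^n)$ is.

**(iii) ⇒ (iii′).** We compare $r=2$ with $r=1$. Since $L_2(\cdot,0)\not\equiv+\infty$, (2.3) gives a point $x$ with $({\rm ls}\,L_2^n)(x,0)<+\infty$. So there are $x_n\to x$ and $y_n$ such that, for large $n$,

$$F^n(x_n,y_n)+2q(y_n)\le C.$$

Since $L_1(x,\cdot)\not\equiv-\infty$, (2.3) also gives a point $y^*$ with $({\rm li}\,L^n_1)(x,y^*)>-\infty$. For the same $x_n$ there are thus $y_n^*\to y^*$ such that, for large $n$,

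$$F^n(x_n,y_n)+q(y_n)-\langle y_n^*\mid y_n\rangle\ge L_1^n(x_n,y_n^*)\ge-C'.$$

Subtracting, $q(y_n)+\langle y_n^*\mid y_n\rangle\le C+C'$. Hence $(y_n)$ is bounded, and $(F^n)$ is upper modulated.

**(i) ⇒ (iv).** Put $k=rq-y^*$. If $L_r(x,y^*)<\alpha$, choose $y$ with $F(x,y)+k(y)<\alpha$, and take $(x_n,y_n)\to(x,y)$ from Up$(F)$. Then $L^n_r(x_n,y^*)<\alpha$ for large $n$, which gives (2.2).

Next let $x_n\rightharpoonup x$ and $\liminf L_r^n(x_n,y^*)<\alpha$. Along a subsequence there are $y_n$ with $F^n(x_n,y_n)+k(y_n)<\alpha$. By Corollary 2.2, $(F^{n*})$ is upper modulated, so $F^n\ge-c(1+\|\cdot\|)$ for some $c$ and all large $n$. As $k$ grows quadratically, $(y_n)$ is bounded, and a further subsequence converges weakly to some $y$. Low$(F)$ gives $L_r(x,y^*)\le F(x,y)+k(y)\le\alpha$.

**(iv) ⇒ Low$(F)$, by letting $r\to0$.** Let $(x_n,y_n)\rightharpoonup(x,y)$, with $q(y_n)\le C$. By (1.2),

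$$F^n(x_n,y_n)\ge L_r^n(x_n,y^*)+\langle y^*\mid y_n\rangle-rC.$$

From (iv) and $L_r\ge\overline L$ we get

$$\liminf F^n(x_n,y_n)\ge\overline L(x,y^*)+\langle y^*\mid y\rangle-rC.$$

Let $r\to0$ and take the supremum over $y^*$. The right side becomes $F(x,\cdot)^{**}(y)=F(x,y)$.

**(iv) ⇒ Up$(F)$, by letting $r\to\infty$.** Let $F(x,y)<\alpha$. Put

$$\psi^n_r(\xi)=\inf_\eta\{F^n(\xi,\eta)+rD_y(\eta)\}=L_r^n(\xi,rHy)+rq(y),$$

and define $\psi_r$ from $F$ in the same way. By (iv), $\psi_r^n\xrightarrow{M}\psi_r$ for every $r>0$. Fix a real number $m<\psi_1(x)$, and let $r>1$.

Since $\psi_r(x)\le F(x,y)<\alpha$, there are $x_n\to x$ and $y_n$ such that, for large $n$,

$$F^n(x_n,y_n)+rD_y(y_n)\le\alpha.$$

By Low$(\psi_1)$ we also have, for large $n$,

$$F^n(x_n,y_n)+D_y(y_n)\ge\psi_1^n(x_n)\ge m.$$

Therefore $F^n(x_n,y_n)\le\alpha$ and $D_y(y_n)\le(\alpha-m)/(r-1)$. Given $\varepsilon>0$, Lemma 3.1 lets us choose $r$ so large that this bound forces $\|y_n-y\|\le\varepsilon$. Thus (2.2) holds for $F$. ∎

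In [2], conditions (ii) and (iii′) appear without upper modulation. In that form they do not imply (i).

**Example 4.2.** Let $X=Y=\mathbf R$ and $K^n(x,y^*)=n(x+y^*)$. Then ${\rm ls}\,K^n=-\infty$ where $x+y^*<0$, and ${\rm li}\,K^n=+\infty$ where $x+y^*>0$. The two extended closures are the constants $-\infty$ and $+\infty$, so $K^n$ converges in the sense of (2.3) to *every* function.

Now let $F^n(x,y)=nx-c_n$ if $y=-n$, and $F^n(x,y)=+\infty$ otherwise. Then

$$\underline L^n=\overline L^n=K^n-c_n,\qquad L^n_r=K^n-c_n+rn^2/2.$$

Whatever $F$ is, the choice $c_n=0$ gives $L^n\xrightarrow{M-e/h}L$, and the choice $c_n=rn^2/2$ gives $L_r^n\xrightarrow{M-e/h}L_r$ for that $r$. Yet ${\rm dom}\,F^n$ leaves every bounded set, so $(F^n)$ has no proper Mosco limit.

## 5. POINTWISE CONVERGENCE OF MOREAU–YOSIDA APPROXIMATES

For $\varphi\in\Gamma_0(X)$ put $\varphi_\lambda(x)=\inf_\xi\{\varphi(\xi)+q(x-\xi)/\lambda\}$. Fenchel's formula for the conjugate of a sum with a continuous term gives $\varphi_\lambda=(\varphi^*+\lambda q)^*$. For $L=\overline L$ it also gives

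$$L_\mu(x,y^*)=\sup_{\eta^*}\{L(x,\eta^*)-q(y^*-\eta^*)/\mu\}.$$

This supremum is the same for every Lagrangian of $F$. Indeed $\overline{\rm cl}\,\underline L=\overline L$, by (2.1) applied to $F^*$, so all the functions $L(x,\cdot)$ have the same finite continuous majorants. Consequently the Moreau–Yosida approximate

$$L_{\lambda,\mu}(x,y^*)=\inf_\xi\sup_{\eta^*}\{L(\xi,\eta^*)+q(x-\xi)/\lambda-q(y^*-\eta^*)/\mu\}$$

equals $(L_\mu(\cdot,y^*))_\lambda(x)$.

**Theorem 5.1.** *If both $X$ and $Y$ satisfy (3.1), the conditions of Theorem 4.1 hold if and only if $L^n_{\lambda,\mu}\to L_{\lambda,\mu}$ pointwise for all $\lambda,\mu>0$.*

*Proof.* Let $\varphi^n,\varphi\in\Gamma_0(X)$. Apply (i) ⇔ (iv) on $\{0\}\times X^*$ to the functions $\varphi^{n*}$, whose augmented Lagrangians are $-\varphi^n_\lambda$. With Corollary 2.2, this shows that $\varphi^n\xrightarrow{M}\varphi$ if and only if $\varphi^n_\lambda\to\varphi_\lambda$ pointwise for all $\lambda>0$.

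Now take $\varphi^n=L^n_\mu(\cdot,y^*)$ and $\varphi=L_\mu(\cdot,y^*)$, and use (iv). These proper convex functions are closed, by (i) ⇒ (iv) for constant sequences. ∎

**Comment.** This is [2, Theorem 5.2], with the correction forced by Example 4.2. The criterion for $\varphi^n\xrightarrow{M}\varphi$ obtained along the way is Attouch's [1, Theorem 3.26]. It is an input in [2] and a consequence here.

## 6. GRAPH CONVERGENCE OF SUBDIFFERENTIALS

The subdifferential of $L$ is a rearrangement of that of $F$ (see [14]):

$$(x^*,v)\in\partial L(x,y^*)\iff(x^*,y^*)\in\partial F(x,-v).$$

So $\partial L^n\xrightarrow{G}\partial L$, that is, strong Painlevé–Kuratowski convergence of the graphs, is the same as $\partial F^n\xrightarrow{G}\partial F$. The normalization condition of [2] is:

(N.C) there are $(z_n,z_n^*)\in\partial F^n$ converging strongly to some $(z,z^*)\in\partial F$, with $F^n(z_n)\to F(z)$.

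We use two classical facts about a single function $f\in\Gamma_0(Z)$.

- **Brøndsted–Rockafellar [8].** If $f(z)+f^*(z^*)-\langle z^*\mid z\rangle\le\varepsilon$, some $(w,w^*)\in\partial f$ satisfies $\|w-z\|\le\sqrt\varepsilon$ and $\|w^*-z^*\|\le\sqrt\varepsilon$. In particular $\partial f\neq\emptyset$.
- **Rockafellar [15].** Fix $(a_0,a_0^*)\in\partial f$. Then $f(z)$ is the supremum of $f(a_0)+\sum_{i=0}^m\langle a_i^*\mid a_{i+1}-a_i\rangle$ over finite chains $(a_i,a_i^*)_{i\le m}$ in $\partial f$, where $a_{m+1}=z$.

**Theorem 6.1.** *Let $X,Y$ be reflexive and $F^n,F\in\Gamma_0(X\times Y)$. Then $F^n\xrightarrow{M}F$ if and only if (N.C) holds and $\partial L^n\xrightarrow{G}\partial L$. Under (N.C), therefore, $L^n\xrightarrow{M-e/h}L$ if and only if $\partial L^n\xrightarrow{G}\partial L$.*

*Proof.* Let $F^n\xrightarrow{M}F$ and $(z,z^*)\in\partial F$. Up$(F)$ and Up$(F^*)$ give $(z_n,z_n^*)\to(z,z^*)$ with $F^n(z_n)+F^{n*}(z_n^*)-\langle z_n^*\mid z_n\rangle\to0$. By the first fact we may take $(z_n,z_n^*)\in\partial F^n$, that is,

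$$F^n(z_n)+F^{n*}(z_n^*)=\langle z_n^*\mid z_n\rangle.\tag{6.1}$$

Low$(F)$ and Low$(F^*)$ then force $F^n(z_n)\to F(z)$. Applied to (6.1), they also show that every subsequential strong limit of points of $\partial F^n$ lies in $\partial F$.

Conversely, take a chain in $\partial F$ starting at the point of (N.C). Approximate it strongly by chains in $\partial F^n$ starting at the points of (N.C). If $w_n\rightharpoonup w$, adding the subgradient inequalities along these chains and passing to the limit gives

$$\liminf F^n(w_n)\ge F(a_0)+\sum_{i=0}^m\langle a_i^*\mid a_{i+1}-a_i\rangle,\qquad a_{m+1}=w.$$

The second fact yields Low$(F)$. By (6.1) the conjugates satisfy the same hypotheses, so Low$(F^*)$ holds too. Since (N.C) implies upper modulation, Corollary 2.2 gives $F^n\xrightarrow{M}F$, and Proposition 2.3 gives the last assertion. ∎

**Comment.** The first assertion is Attouch's theorem [1, Theorem 3.66], and the chain argument is the classical one. The second is [2, Theorem 6.1]. The further passage from graphs to resolvents in [2] is a general fact about maximal monotone operators [1, Proposition 3.60], and is not reproved here.

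For $X$ and $Y$ satisfying (3.1), the results fit into the following diagram, in which "u.m." means that $(F^n)$ is upper modulated.

$$\begin{array}{ccccc}
L^n\xrightarrow{M-e/h}L,\ \text{u.m.}&\Longleftrightarrow&F^n\xrightarrow{M}F&\Longleftrightarrow&L^n_r(\cdot,y^*)\xrightarrow{M}L_r(\cdot,y^*)\ \ \forall r,y^*\\[2pt]
\Updownarrow&&\Updownarrow&&\Updownarrow\\[2pt]
L^n_r\xrightarrow{M-e/h}L_r\ \ \forall r&&\partial L^n\xrightarrow{G}\partial L,\ \text{(N.C)}&&L^n_{\lambda,\mu}\xrightarrow{\text{pointwise}}L_{\lambda,\mu}\ \ \forall\lambda,\mu
\end{array}$$
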